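# When Overdetermined Independent Vector Analysis Extracts the Strongest Sources from a Diffuse Mixture

Claude

*Autonomous unpublished manuscript*

**Abstract**—Overdetermined independent vector analysis (OverIVA) fits $K$ super-Gaussian sources and a stationary Gaussian background to $M$ microphone signals. It is routinely run on mixtures with more non-Gaussian sources than microphones, and Scheibler and Ono conjectured that its likelihood then selects the $K$ strongest. We prove precise forms of this conjecture and locate its breakdown. We assume a diffuse sound field, with Gaussian steering vectors independent across frequency and diffuse noise. The sources have identically distributed variance envelopes, bounded above and below, and the contrast is generalized Gaussian, e.g., Laplace. The results hold in the limit of many bins and frames.

For $K=1$, the selection is exact. For every array size, every number of interferers, and every positive power margin, the strongest source has the largest share of the maximum likelihood output. The same holds for each iterate of the limiting form of fast independent vector extraction started from a microphone signal. The proof uses the Gaussian B-theorem of convex geometry. For general $K$, the global optimum extracts the $K$ strongest sources with nearly oracle quality when the oracle's leakage is small compared to the power gap. For large arrays with a non-vanishing noise fraction, a non-vanishing gap, and targets of comparable power, no condition on the leakage is needed. The blind outputs then asymptotically match the oracle beamformers in the presence of $o(M^3)$ sources, and the exponent three is sharp.

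**Index Terms**—Blind source extraction, independent vector analysis, underdetermined mixtures, majorization-minimization, maximum SINR beamforming, B-theorem

## I. Introduction

Blind source extraction recovers a few signals of interest from a multichannel recording, with no knowledge of the propagation. For convolutive mixtures, the standard approach is independent vector analysis (IVA) [1], [2], often optimized by majorization-minimization (MM) [3]. When only $K$ outputs are wanted, the remaining $M-K$ dimensions can be modeled as a stationary Gaussian background. This gives independent vector extraction [4] and OverIVA [5]. Efficient MM algorithms exist for this model, including fast independent vector extraction (FIVE) for $K=1$ [6]–[8]. Scheibler and Ono placed them in a common framework based on joint independent subspace analysis [9].

These algorithms are derived for a square mixing system, but they are used far outside of it. The main experiment of [9] has ten interfering talkers and at most eight microphones. No filter can then isolate a source, and the cost function contains no indication of which talkers are the targets. The authors of [5], [9] conjectured that maximum likelihood (ML) nevertheless selects the $K$ strongest sources, because the sum of the others is closer to Gaussian.

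This is not evident. In a noiseless square mixture, the demixing matrix absorbs the source powers and the likelihood does not see them. Any preference for strong sources must therefore come from the noise and from the sources that the model ignores. The central limit theorem is also of little help when there are two talkers of almost equal power.

The available guarantees for OverIVA concern monotone descent, stationary points, and exact minimization of the surrogate function [6]–[9]. The closest analyses of model mismatch concern the constant modulus criterion for a single mixture. Zeng, Tong, and Johnson [10] located local minima of that criterion near good Wiener receivers. Schniter and Johnson showed that the excess error is about the square of the Wiener error [11], and gave conditions for local convergence [12]. These results describe the neighborhood of a chosen source. To our knowledge, no earlier result determines which sources the global optimum of OverIVA selects in an underdetermined mixture.

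*Contributions:* We study this question under the classical Gaussian model of a reverberant field [13], for sources that differ only in power, and in the limit of many bins and frames.

1. For one output, the strongest source has the largest share of the ML output and of every FIVE iterate (Theorem 1). There is no condition on the array size, the number of sources, or the size of the power margin. The key is an exchange inequality for generalized eigenvalues, which we deduce from the B-theorem of Cordero-Erausquin, Fradelizi, and Maurey [14].
2. Suppose that the oracle beamformer leaks little compared to the power gap. Then two FIVE iterations nearly attain its signal-to-interference-and-noise ratio (SINR) (Theorem 2). For any $K$, the ML outputs are the $K$ strongest sources (Theorem 3). The excess leakage is of second order, as in [11].
3. For large arrays with non-vanishing noise and gap, and comparable targets, ML extracts the $K$ strongest sources with asymptotically oracle SINR, however low that SINR is. This holds if the effective number of sources is $o(M^3)$, and fails if it is much larger than $M^3$ (Theorem 4).

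The statements on ML carry over to long finite recordings of a fixed scene (Proposition 1).

*Organization:* Section II gives the model and the limiting cost function. Section III treats a single output, and Section IV several outputs. Section V proves convergence of the finite-sample estimator. Section VI concludes.

## II. Background

We observe $J$ sources with $M$ microphones, in bins $f=1,\ldots,F$ and frames $n=1,\ldots,N$,

$$x_{fn}=\sum_{j=1}^J a_{jf}\,s_{jfn}+b_{fn}\in\mathbb C^M .$$

We extract $K$ outputs, with $K<M$ and $K\le J$. There is no upper limit on $J$.

We write $\|\cdot\|$ for the Euclidean and operator norms, and $e_j$ for the coordinate vectors. The relation $u\lesssim v$ means $u=O(v)$, and $u\asymp v$ means $u\lesssim v\lesssim u$. Unless stated otherwise, the implied constants and the small positive constants $c$ depend only on $K$, the contrast, and the envelope distribution. In particular, they do not depend on $M$, $J$, or the powers.

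### A. Diffuse Mixture Model

**Hypothesis 1** (Non-stationary Sources). *We have $s_{jfn}=\sqrt{\tau_{jn}}\,z_{jfn}$ with $z_{jfn}\sim\mathcal{CN}(0,1)$. The envelopes $\tau_{jn}$ share a non-degenerate distribution with mean one, supported in an interval $[\tau_-,\tau_+]\subset(0,\infty)$.*

**Hypothesis 2** (Diffuse Field). *For some positive definite coherence matrices $\Gamma_f$, we have $a_{jf}\sim\mathcal{CN}(0,\rho_j\Gamma_f)$ and $b_{fn}\sim\mathcal{CN}(0,\nu\Gamma_f)$. Here $\rho_1\ge\cdots\ge\rho_J>0$, $\nu>0$, and $\nu+\sum_j\rho_j=1$. All the variables $\tau_{jn},z_{jfn},a_{jf},b_{fn}$ are independent.*

We set $\rho_{J+1}=0$. The demixing filters absorb $\Gamma_f^{1/2}$, so we may take $\Gamma_f=I$. Omitting $f$, we write $a_j=\sqrt{\rho_j}\,g_j$ with $g_j\sim\mathcal{CN}(0,I)$, and

$$A=[a_1\ \cdots\ a_J],\qquad C=\nu I+AA^H,\qquad C_{-j}=C-a_ja_j^H .$$

The *share* of source $j$ in the output of a filter $w$ is

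$$\sigma_j(w)=\frac{|w^Ha_j|^2}{w^HCw}\ \le\ a_j^HC^{-1}a_j=:1-\eta_j .\tag{1}$$

Equality holds for the oracle maximum SINR beamformer $C^{-1}a_j$. We call $\eta_j$ the oracle *leakage*. The oracle SINR is $1/\eta_j-1=a_j^HC_{-j}^{-1}a_j$.

### B. The OverIVA Cost and Its Broadband Limit

We use the contrast $G(r)=r^{2\gamma}$ with $0<\gamma<1$. The Laplace contrast of [9] is $\gamma=1/2$. Let $W_f=[w_{1f}\cdots w_{Kf}]$ hold the target filters, and let $\hat C_f$ be the sample covariance. For background filters $U_f$, Fischer's inequality gives

$$|\det[W_f\ U_f]|^2\det\hat C_f\le\det(W_f^H\hat C_fW_f)\det(U_f^H\hat C_fU_f),$$

with equality when $U_f^H\hat C_fW_f=0$. This eliminates $U_f$ from the negative log-likelihood of [9]. Up to one scale factor per output, its minimizers are those of

$$\hat{\mathcal O}(W)=\sum_k\hat\Psi(w_k)-\frac1F\sum_f\log\det(W_f^H\hat C_fW_f),\tag{2}$$

where

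$$\hat\Psi(w)=\Big[\frac1N\sum_n\Big(\frac1F\sum_f|w_f^Hx_{fn}|^2\Big)^{\gamma}\Big]^{1/\gamma}.$$

Indeed, optimizing these scale factors turns either cost into an increasing affine function of (2) with $\log\hat\Psi$ in place of $\hat\Psi$.

As $N,F\to\infty$, averages over bins become expectations over $A$. A *filter* is then a random vector $w$, jointly distributed with $A$, with $0<\mathbb E\,w^HCw<\infty$. Its output powers are

$$q_0=\nu\,\mathbb E\|w\|^2,\qquad q_j=\mathbb E|w^Ha_j|^2,\qquad |q|=\sum_{j\ge0}q_j=\mathbb E\,w^HCw .$$

Its *profile* $p=(q_1,\ldots,q_J)/|q|$ lies in $\mathcal P=\{p\ge0:\sum_jp_j\le1\}$. With independent envelopes $\tau_j$ and $\xi_j=\tau_j-1$, define

$$\Psi(q)=\Big[\mathbb E\Big(q_0+\sum_{j\ge1}q_j\tau_j\Big)^\gamma\Big]^{1/\gamma}=|q|\,(1-\phi(p)),\qquad \phi(p)=1-\big[\mathbb E(1+p\cdot\xi)^\gamma\big]^{1/\gamma}.$$

An *ML solution* is a global minimizer $W=[w_1\cdots w_K]$ of

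$$\mathcal O(W)=\sum_k\Psi(q(w_k))-\mathbb E\log\det(W^HCW).\tag{3}$$

Section V shows that ML solutions exist and describe the limit of the minimizers of (2).

An ML solution also minimizes the scale-invariant cost $\mathcal L$, obtained by replacing $\Psi$ with $\log\Psi$ in (3). Let $v_k=w_k^HCw_k$, and let $p_k$ be the profile of $w_k$. Then

$$\mathcal L(W)=\sum_k\log(1-\phi(p_k))+\sum_k(\log\mathbb Ev_k-\mathbb E\log v_k)+D(W),\tag{4}$$

where $D(W)=\mathbb E[\sum_k\log v_k-\log\det(W^HCW)]$. The last two terms of (4) are non-negative, by the inequalities of Jensen and Hadamard.

We measure performance by the mean shares and by the SINR relative to the oracle,

$$\pi_{kj}=\mathbb E\,\sigma_j(w_k),\qquad \pi_j^\star=1-\mathbb E\,\eta_j,\qquad \mathcal E_{kj}=\frac{\pi_{kj}/(1-\pi_{kj})}{\pi_j^\star/(1-\pi_j^\star)}\le1 .$$

These quantities do not depend on how the scale of each bin is restored.

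### C. Properties of the Contrast

**Lemma 1.** *Let $\theta=(\theta_0,\ldots,\theta_J)=\nabla\Psi(q)$. The following hold uniformly in $J$ and $p,p'\in\mathcal P$.*

*(a) $\phi(0)=0$, $\nabla\phi(0)=0$, $u^\top\nabla^2\phi(p)u\asymp\|u\|^2$, and $\|\nabla^2\phi(p)-\nabla^2\phi(p')\|\lesssim\|p-p'\|$.*

*(b) $\Psi$ is concave, homogeneous of degree one, and symmetric in $q_1,\ldots,q_J$. All $\theta_j\asymp1$.*

*(c) For $j\ge1$, $\theta_0-\theta_j=\partial_j\phi(p)\asymp p_j$, and $\partial_j\phi(p)=(\kappa_0+O(\|p\|))p_j$ with a constant $\kappa_0>0$. If $p_i\ge p_j$, then $\theta_j-\theta_i\asymp p_i-p_j$.*

*(d) For $m\in\mathcal P$ and $\alpha_j\in[0,1]$,*

$$\phi\Big(\sum_jm_j\alpha_je_j\Big)\le\sum_jm_j\phi(\alpha_je_j)-c\sum_j\alpha_j^2m_j(1-m_j).$$

*Proof.* Let $Z=1+p\cdot\xi\in[\tau_-,\tau_+]$ and $Y=u\cdot\xi$. With $\tau_0=1$, differentiation gives

$$\theta_j=(\mathbb EZ^\gamma)^{1/\gamma-1}\,\mathbb E[Z^{\gamma-1}\tau_j],$$

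$$u^\top\nabla^2\phi(p)u=(1-\gamma)(\mathbb EZ^\gamma)^{1/\gamma-1}\min_{t\in\mathbb R}\mathbb E[Z^{\gamma-2}(Y-tZ)^2].$$

We have $\mathbb E(Y-tZ)^2=t^2+\operatorname{Var}(\tau_1)\|u-tp\|^2$. Its minimum over $t$ is of order $\|u\|^2$, because $\|p\|\le1$. The third derivative along $u$ is $O(\mathbb E|Y|^3)=O(\|u\|^3)$, since the $\xi_j$ are independent, centered, and bounded. Polarization gives the Lipschitz bound. This proves (a) and (b).

If $p_j=0$, then $Z$ is independent of $\xi_j$, so $\partial_j\phi=0$. Integrating $\partial_j^2\phi$ in $p_j$ gives the first two claims of (c). Next, let $p'$ be $p$ with entries $i$ and $j$ exchanged. By symmetry and (a),

$$2(\theta_j-\theta_i)(p_i-p_j)=(\nabla\phi(p)-\nabla\phi(p'))\cdot(p-p')\asymp(p_i-p_j)^2,$$

and $\theta_i=\theta_j$ when $p_i=p_j$.

Part (d) is Jensen's inequality for a strongly convex function. It is applied to a random vector equal to $\alpha_je_j$ with probability $m_j$, and to zero otherwise. ∎

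We write $\psi=1-\phi(e_1)\in(0,1)$. By convexity, $1-\phi\ge\psi$ on $\mathcal P$.

### D. The MM Step

Define

$$V(\theta)=\theta_0\nu I+\sum_{j\ge1}\theta_ja_ja_j^H,\qquad\lambda(\theta)=\min_{u\ne0}\frac{u^HV(\theta)u}{u^HCu}.$$

For $\theta=\nabla\Psi(q(w))$, the matrix $V(\theta)$ is, up to a constant factor, the broadband form of the weighted covariance matrix in [6], [9]. One step of *broadband FIVE* replaces $w$ by the minimizing generalized eigenvector $w'$, scaled so that $w'^HV(\theta)w'=1$. We start it from the profile $p=\rho$, which is that of a microphone signal.

**Lemma 2.** *Let $\theta=\nabla\Psi(q(w))$, and let $\theta'$ be obtained by permuting $\theta_1,\ldots,\theta_J$. Every filter $w'$ satisfies*

$$\Psi(q(w'))\le\mathbb E\,w'^HV(\theta')w',\tag{5}$$

*with equality for $\theta'=\theta$ and $w'=w$. If the profile of $w$ is non-zero, the eigenvalue $\lambda(\theta)$ is almost surely simple. Every ML solution has $v_k\asymp1$ almost surely.*

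*Proof.* Inequality (5) is the tangent plane bound for a concave, homogeneous, symmetric function.

Let $\delta_j=\theta_0-\theta_j\ge0$ and $d=\min(M,\#\{j:\delta_j>0\})$. Consider the polynomial $\mu^{d-M}\det(\mu C-\sum_j\delta_ja_ja_j^H)$ in $\mu$. Its discriminant is a polynomial in the real coordinates of $A$. It is non-zero when $d$ columns with $\delta_j>0$ are orthogonal and of suitable lengths, and the others vanish. Hence it is non-zero almost surely, and the largest root $\theta_0-\lambda(\theta)>0$ is simple.

Finally, let $w=w_k$ belong to an ML solution and put $u=w^HV(\theta)w$. By (5), replacing $w$ by $w/\sqrt u$ lowers (3) by at least $\mathbb E[u-1-\log u]$. Thus $u=1$ almost surely, and Lemma 1(b) gives $v_k\asymp1$. ∎

## III. Blind Single Source Extraction

In this section, $K=1$, $J\ge2$, and $\rho_1>\rho_2$. We omit the output index.

### A. An Exchange Inequality

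We need the following published result. See also [15, Theorem 12] for this formulation.

**B-theorem** (from [14]). *Let $\mathcal K\subset\mathbb R^d$ be convex and symmetric about the origin. The standard Gaussian measure of $\operatorname{diag}(e^{t_1},\ldots,e^{t_d})\mathcal K$ is a log-concave function of $(t_1,\ldots,t_d)$.*

**Lemma 3.** *Let $R\succ0$ and $m>0$, and let $g,g'\sim\mathcal{CN}(0,I)$ be independent. The function*

$$\Pi(m,s)=\mathbb P\big(me^{s}gg^H+me^{-s}g'g'^H\prec R\big)$$

*is smooth and even in $s$. Moreover, $\partial_s\Pi(m,s)<0$ for $s>0$.*

*Proof.* The set $\mathcal K=\{(u,u'):\|R^{-1/2}[u\ u']\|<1\}$ is bounded, convex, and symmetric. We have $\Pi=\mathbb P((\sqrt{me^s}g,\sqrt{me^{-s}}g')\in\mathcal K)$. This is the integral of a Gaussian density over a bounded set, so it is real analytic. It is even in $s$ and tends to zero as $s\to\infty$.

By the B-theorem, $\log\Pi$ is concave in $s$, so its derivative is non-positive for $s>0$. If the derivative vanished at some $s_0>0$, then $\Pi$ would be constant on $[-s_0,s_0]$. By analyticity it would be constant everywhere, a contradiction. ∎

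The smallest weight $\theta_j$ marks the source that the MM step favors. The next lemma shows that giving this weight to the strongest source makes $\lambda$ stochastically smaller.

**Lemma 4** (Exchange Inequality). *Let $\theta$ have positive entries, with $\theta_1=\min_{i\ge0}\theta_i<\theta_0$. Let $\theta'$ be $\theta$ with entries $1$ and $j\ge2$ exchanged. For all $t$,*

$$\mathbb P(\lambda(\theta)>t)\le\mathbb P(\lambda(\theta')>t).\tag{6}$$

*The inequality is strict for $\theta_1<t<\min(\theta_j,\theta_0)$. Its weak form also holds conditionally on the vectors $a_i$, $i\ne1,j$.*

*Proof.* The event $\lambda(\theta)>t$ is the event $V(\theta)-tC\succ0$. Condition on

$$R=(\theta_0-t)\nu I+\sum_{i\ne1,j}(\theta_i-t)a_ia_i^H .$$

Since $g_1$ and $g_j$ are exchangeable, we must compare the probabilities of the events

$$R+(\theta_1-t)\rho_1\,gg^H+(\theta_j-t)\rho_j\,g'g'^H\succ0,\tag{7}$$

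$$R+(\theta_1-t)\rho_j\,gg^H+(\theta_j-t)\rho_1\,g'g'^H\succ0.\tag{8}$$

If $t<\theta_1$, all coefficients are positive, including those in $R$. Both events are then certain.

If $\theta_1\le t\le\theta_j$, each coefficient in (7) is at most its counterpart in (8). Thus (7) implies (8).

If $t>\theta_j$, both coefficients are negative, and the events are impossible unless $R\succ0$. The product of the two coefficients is the same in (7) and (8); call it $m^2$. The probabilities are $\Pi(m,s_1+s_0)$ and $\Pi(m,s_1-s_0)$, respectively, where

$$s_0=\frac12\log\frac{\rho_1}{\rho_j}>0,\qquad s_1=\frac12\log\frac{t-\theta_1}{t-\theta_j}\ge0 .\tag{9}$$

Lemma 3 gives (6).

For strictness, let $\theta_1<t<\min(\theta_j,\theta_0)$. Take all vectors other than $g$ to be zero, and choose $g$ such that

$$(t-\theta_1)\rho_j\|g\|^2<(\theta_0-t)\nu<(t-\theta_1)\rho_1\|g\|^2 .$$

In a neighborhood of this configuration, (8) holds and (7) fails. ∎

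### B. Selection of the Strongest Source

**Theorem 1.** *Assume Hypotheses 1 and 2, with $K=1$, $M\ge2$, and $\rho_1>\rho_2$. Every ML solution, and every iterate of broadband FIVE started from $p=\rho$, satisfies*

$$\pi_1>\pi_j\quad\text{and}\quad p_1>p_j,\qquad j=2,\ldots,J.\tag{10}$$

*Proof.* We first show that if a filter has $p_1=\max_jp_j>0$, then its FIVE update $w'$ satisfies (10). By Lemma 1(c), its gradient $\theta$ meets the hypothesis of Lemma 4. Let $\chi(t)=t$ or $\chi(t)=\log t$, and set

$$X=\mathbb E\big[\chi'(\lambda(\theta))\,(\sigma_1(w')-\sigma_j(w'))\big].$$

Since $w'^HCw'=1/\lambda(\theta)$, the two choices give $\pi_1-\pi_j$ and $q_1-q_j$ for $w'$. It suffices to prove $X>0$.

Suppose that $\theta_1<\theta_j$. Using $w'$ as a test vector for the exchanged weights gives

$$\lambda(\theta')\le\lambda(\theta)+(\theta_j-\theta_1)(\sigma_1(w')-\sigma_j(w')).$$

Because $\chi$ is increasing and concave, Lemma 4 yields

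$$(\theta_j-\theta_1)X\ge\mathbb E\chi(\lambda(\theta'))-\mathbb E\chi(\lambda(\theta))>0 .$$

Now suppose that $\theta_1=\theta_j$, and let $\theta^\pm=\theta\pm h(e_1-e_j)$ for small $h>0$. The eigenvalue is Lipschitz in $\theta$, uniformly in $A$, and almost surely simple. Dominated convergence gives

$$X=\lim_{h\downarrow0}\frac1{2h}\int_0^\infty\chi'(t)\,\big[\mathbb P(\lambda(\theta^+)>t)-\mathbb P(\lambda(\theta^-)>t)\big]\,dt .$$

By Lemma 4 applied to $\theta^-$, the bracket is non-negative, also conditionally on $R$. For $\theta_1<t<\theta_0$, the event $R\succ0$ has positive probability. On this event, (9) shows that the conditional bracket divided by $2h$ tends to

$$-\frac{\partial_s\Pi\big((t-\theta_1)\sqrt{\rho_1\rho_j},\,s_0\big)}{t-\theta_1}>0 .$$

Fatou's lemma gives $X>0$. The claim about FIVE now follows by induction.

Let $w$ be an ML solution. Its profile is non-zero. Indeed, $p=0$ implies $\mathcal L\ge0$ in (4), whereas any filter with $w^HCw=1$ and $p\ne0$ has $\mathcal L<0$. With $\theta=\nabla\Psi(q(w))$,

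$$\mathcal O(w)=\mathbb E[w^HV(\theta)w-\log w^HCw]\ge1+\mathbb E\log\lambda(\theta).$$

Equality holds only if $w$ is its own FIVE update, up to phase. On the other hand, (5) gives $\min\mathcal O\le1+\mathbb E\log\lambda(\theta')$ for every permutation $\theta'$ of the source weights, including the identity. Hence $w$ is a fixed point of FIVE, and no exchange lowers $\mathbb E\log\lambda(\theta)$.

If $p_j=\max_ip_i>p_1$, exchanging $1$ and $j$ would move the smallest weight to source $1$. By Lemma 4, this would strictly lower $\mathbb E\log\lambda$. Therefore $p_1=\max_ip_i$, and the first part of the proof gives (10). ∎

### C. Two Iterations of FIVE

Theorem 1 ranks the sources. When the oracle is good, we can also bound the quality of the output. This accounts for the very fast convergence reported in [6], [9].

**Theorem 2.** *In the setting of Theorem 1, let $\varepsilon=\mathbb E\eta_1/(1-\rho_2/\rho_1)$. If $\varepsilon\le c$, every iterate $w$ of broadband FIVE from the second onward satisfies, almost surely,*

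$$1-\sigma_1(w)\le(1+O(\varepsilon))\,\eta_1 .$$

*Proof.* Suppose that the current profile has $r=\max_{j\ge2}p_j/p_1<1$. Let $\delta_j=\theta_0-\theta_j$ and $\delta_*=\max_{j\ge2}\delta_j$. The update $w'$ maximizes $\sum_j\delta_j\sigma_j$. Put $y=1-\sigma_1(w')$. Comparison with the oracle filter gives $\delta_1(1-\eta_1)\le\delta_1(1-y)+\delta_*y$. By Lemma 1(c),

$$y\le\frac{\delta_1}{\delta_1-\delta_*}\,\eta_1\le\Big(1+O\Big(\frac r{1-r}\Big)\Big)\eta_1 .\tag{11}$$

If $r\le\max(\rho_2/\rho_1,1/2)$, then $\mathbb Ey\lesssim\varepsilon$. Since $w'^HCw'\asymp1$, the new profile has $1-p_1\lesssim\varepsilon$. Its ratio $r$ is thus $O(\varepsilon)$, and at most $1/2$ when $c$ is small. By induction, $r=O(\varepsilon)$ after every step, and (11) concludes the proof. ∎

## IV. Blind Multi-Source Extraction

We now allow any $K$, and denote the relative power gap by

$$\omega=1-\rho_{K+1}/\rho_K .$$

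We compare ML solutions with the symmetrically orthogonalized oracle. Let $A_K=[a_1\cdots a_K]$ and $B=A_K^HC^{-1}A_K$, so that $0\prec B\prec I$ almost surely. Then

$$W^\circ=C^{-1}A_KB^{-1/2}\quad\text{satisfies}\quad W^{\circ H}CW^\circ=I,\quad W^{\circ H}A_K=B^{1/2}.\tag{12}$$

### A. Arrays of Any Size

**Theorem 3.** *Assume Hypotheses 1 and 2, and let $\varepsilon=\mathbb E\eta_K^2/\mathbb E\eta_K$. If $\varepsilon\le c\,\omega$, the outputs of every ML solution can be ordered so that*

$$0\le\pi_k^\star-\pi_{kk}\lesssim\varepsilon\,(1-\pi_K^\star),\qquad k=1,\ldots,K .$$

The condition can be checked from the powers. Let $b=\nu+\sum_{j>K}\rho_j$ be the background power. For $M\ge K+2$,

$$\mathbb E\eta_K^2\le\frac{2b^2}{\rho_K^2(M-K)(M-K-1)},\qquad\mathbb E\eta_k\ge\frac1{1+M\rho_k/\nu}.\tag{13}$$

For the first bound, use the unit filter along the projection of $g_K$ orthogonal to $g_1,\ldots,g_{K-1}$. Its signal power is $\rho_K$ times a $\mathrm{Gamma}(M-K+1)$ variable. Its residual power is independent of this variable and has second moment at most $2b^2$. The second bound follows from $C_{-k}\succeq\nu I$ and Jensen's inequality. If noise is a fixed fraction of the background, Theorem 3 therefore applies once $M\rho_K\omega/b$ exceeds a constant, whatever $J$ is.

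*Proof.* Write $\bar\eta=\mathbb E\eta_K$ and $z=\mathbb E\eta_K^2=\varepsilon\bar\eta$. Then $\bar\eta^2\le z\le\bar\eta\le\varepsilon$.

*Ordering of the leakages.* Let $i<j$ and $r=\rho_j/\rho_i$. In the oracle SINR of source $j$, exchange $g_i$ and $g_j$, and lower the power of the competing source from $\rho_i$ to $\rho_j$. This shows that the oracle SINR of source $j$ is stochastically at most $r$ times that of source $i$. Hence $\eta_j$ stochastically dominates

$$\frac{\eta_i}{1-(1-r)(1-\eta_i)}\ge\eta_i+(1-r)\eta_i(1-\eta_i).\tag{14}$$

*The contrast near a vertex.* By Lemma 1(c), the tangent plane of $1-\phi$ at $e_j$ is $\psi(1+\kappa(1-p_j))$ for a constant $\kappa>0$. Since $\|p-e_j\|^2\le2(1-p_j)^2$,

$$0\le\psi\big(1+\kappa(1-p_j)\big)-(1-\phi(p))\lesssim(1-p_j)^2 .\tag{15}$$

Lemma 1(d) with all $\alpha_j=1$ also gives

$$1-\phi(p)\ge\psi+c\,(1-\max_jp_j).\tag{16}$$

Let $h_j=\mathbb E\log(1+\kappa\eta_j)$. By (14), $h_j$ is non-decreasing in $j$. If $J>K$, then also

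$$h_{K+1}-h_K\gtrsim\omega\bar\eta(1-\varepsilon).\tag{17}$$

*Upper bound.* The matrix $E=I-B$ has diagonal $\eta_1,\ldots,\eta_K$, and $B^{1/2}\succeq I-E/2-E^2/2$. Using $y^2\ge2y-1$ and (12), we get

$$\sum_k(1-\sigma_k(w_k^\circ))\le\operatorname{tr}E+(\operatorname{tr}E)^2 .$$

By (14), $\mathbb E(\operatorname{tr}E)^2\le K^2z$. With (15), this yields

$$\min\mathcal L\le K\log\psi+\kappa\sum_{k\le K}\mathbb E\eta_k+O(z)\le K\log\psi+\sum_{k\le K}h_k+O(z).\tag{18}$$

*Lower bound.* Let $W$ be an ML solution. By (4), (16), and (18), we have $D(W)\lesssim\bar\eta$, and each output has an index $j_k$ with $1-p_{kj_k}\lesssim\bar\eta$. Put $y_k=1-\sigma_{j_k}(w_k)\ge\eta_{j_k}$. Since $v_k\asymp1$, we also have $\mathbb Ey_k\lesssim\bar\eta$.

The indices $j_k$ are distinct. Otherwise, with probability at least $1/2$, two whitened filters $C^{1/2}w_k$ would both have squared cosine at least $0.9$ with the same vector $C^{-1/2}a_j$. Their mutual cosine would be at least $0.8$. Fischer's inequality would then give $D(W)\ge\frac12\log(1/0.36)$, which is impossible for small $c$.

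By (15) and Jensen's inequality,

$$\begin{aligned}\log\Psi(q(w_k))-\mathbb E\log v_k&\ge\log\psi+\log\mathbb E[v_k(1+\kappa y_k)]-\mathbb E\log v_k-O(z)\\&\ge\log\psi+\mathbb E\log(1+\kappa y_k)-O(z).\end{aligned}$$

We sum over $k$ and use $D(W)\ge0$ and (18), obtaining

$$\sum_kh_{j_k}\le\sum_k\mathbb E\log(1+\kappa y_k)\le\sum_{k\le K}h_k+O(\varepsilon\bar\eta).\tag{19}$$

By (17) and $\varepsilon\le c\omega$, the indices $j_k$ are $1,\ldots,K$. Order the outputs so that $j_k=k$. Since $\eta_k\le y_k\le1$, (19) implies $\sum_k\mathbb E(y_k-\eta_k)\lesssim\varepsilon\bar\eta$. ∎

### B. Large Arrays

For large arrays, the oracle need not be good. What matters is the effective number of sources,

$$J_*=\sum_j(\rho_j/\rho_1)^4\le J .$$

**Theorem 4.** *Fix $K$, $L>1$, the contrast, and the envelope distribution. Consider a sequence of scenes satisfying Hypotheses 1 and 2, with $M\to\infty$ and*

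$$\nu\ge1/L,\qquad\rho_K\ge\rho_1/L,\qquad\omega\ge1/L .$$

*Choose any ML solution for each scene.*

*(a) If $J_*/M^3\to0$, the outputs can be ordered so that $\mathcal E_{kk}\to1$ for $k=1,\ldots,K$.*

*(b) If $J_*/M^3\to\infty$, then $\limsup\,\min_k\max_j\mathcal E_{kj}<1$. That is, some output stays away from oracle performance for every source.*

For example, let the targets be twice as strong as each of $J-K$ equal interferers, with $\nu=0.01$. Then $J_*\asymp J$, and the threshold is $J\asymp M^3$.

We prepare the proof with two lemmas. Put $\ell=M\rho_1$. Both lemmas assume $\ell=O(1)$, and allow $\ell\to0$. For the rest of this section, constants may depend on $L$ and on the bound for $\ell$. Define

$$t=\mathbb E\operatorname{tr}C^{-1},\qquad\alpha_j=\frac{\rho_jt}{1+\rho_jt},\qquad Q_{ij}=\frac{a_i^HC^{-1}a_j}{\sqrt{\alpha_i\alpha_j}} .$$

Since $\mathbb EC=I$ and $C\succeq\nu I$, we have $M\le t\le M/\nu$. Thus $\alpha_j\asymp M\rho_j$.

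**Lemma 5.** *For all $i,j$, we have $\mathbb E|(Q-I)_{ij}|^2\lesssim1/M$. For deterministic $d\in\mathbb R^J$,*

$$\Big(\mathbb E\Big\|\sum_jd_j(g_jg_j^H-I)\Big\|^3\Big)^{1/3}\lesssim\sqrt M\|d\|+M\|d\|_\infty .\tag{20}$$

*Proof.* The bound (20) is standard. It follows from Bernstein's inequality for weighted exponential variables and a union bound over a $1/4$-net of the unit sphere, of size $e^{O(M)}$ [16].

For $i\ne j$, the Sherman–Morrison formula gives $|a_i^HC^{-1}a_j|\le|a_i^HC_{-i}^{-1}a_j|$. The right side has second moment at most $\rho_i\rho_jM/\nu^2$, as required.

The same formula gives $0\le\operatorname{tr}C_{-i}^{-1}-\operatorname{tr}C^{-1}\le\|a_i\|^2/\nu^2$. By the Efron–Stein inequality [17],

$$\operatorname{Var}(\operatorname{tr}C^{-1})\lesssim M^2\sum_i\rho_i^2\lesssim M .$$

Given $C_{-j}$, the variable $X_j=a_j^HC_{-j}^{-1}a_j$ has mean $\rho_j\operatorname{tr}C_{-j}^{-1}$ and variance at most $\rho_j^2M/\nu^2$. Therefore $\mathbb E(X_j-\rho_jt)^2\lesssim\rho_j^2M$. The diagonal case follows from $a_j^HC^{-1}a_j=X_j/(1+X_j)$. ∎

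For $\beta\in\mathbb R^J$, let

$$H(\beta)=\sum_j\beta_ja_ja_j^H-(\beta\cdot\rho)C=\sum_jd_j(g_jg_j^H-I),\qquad d_j=(\beta_j-\beta\cdot\rho)\rho_j .\tag{21}$$

We set $H=H(\nabla\phi(\rho))$ and

$$S=\sqrt M\,\|\rho\|_4^2=\ell^2\sqrt{J_*/M^3}.$$

Hölder's inequality gives

$$\|\rho\|^3\le\|\rho\|_1\|\rho\|_4^2=(1-\nu)\|\rho\|_4^2 .\tag{22}$$

By Lemma 1(c), the coefficients of $H$ thus satisfy $\|d\|\lesssim\|\rho\|_4^2$ and $\|d\|_\infty\lesssim\rho_1^2$. From (20),

$$(\mathbb E\|H\|^3)^{1/3}\lesssim S+\ell^2/M .\tag{23}$$

The next lemma separates two ways of lowering the cost. Pointing at a few sources gains order $\ell^2$. Slightly reweighting all the sources, through $H$, gains order $S$. The two balance at $J_*\asymp M^3$.

**Lemma 6.** *Let $w$ be a filter with $w^HCw\asymp1$ and $\mathbb E\,w^HCw=1$. Only $O(M^{1/4})$ indices have $p_j>M^{-1/8}\ell$. Let $T$ be any set of size $O(M^{1/4})$ that contains them, and let $p_T$ be $p$ with the other entries set to zero. Then*

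$$\sum_{j\in T}p_j/\alpha_j\le1+o(1),\tag{24}$$

$$\phi(p)=\phi(\rho)+\mathbb E\,w^HHw+\phi(p_T)+o(\ell^2).\tag{25}$$

*Proof.* Let $\Delta=p-\rho$. By (21), $\beta\cdot\Delta=\mathbb E\,w^HH(\beta)w$. In (21), we have $\|d\|\le2\rho_1\|\beta\|$ and $\|d\|_\infty\le2\rho_1\|\beta\|_\infty$. Since $\|w\|\lesssim1$, (20) gives

$$|\beta\cdot\Delta|\lesssim\ell\,\big(\|\beta\|/\sqrt M+\|\beta\|_\infty\big).$$

Taking $\beta=\Delta$ shows that $\|\Delta\|\lesssim\ell$. As $\rho_j\le\ell/M$, this bounds the number of large entries.

Next, take $\beta=\Delta_{T^c}$, whose entries are at most $M^{-1/8}\ell$ in modulus. This gives $\|\Delta_{T^c}\|=o(\ell)$. Also $\|\rho_T\|=o(\ell)$, so $\|\Delta-p_T\|=o(\ell)$. Taylor's formula reads

$$\phi(p)-\phi(\rho)-\nabla\phi(\rho)\cdot\Delta=\int_0^1(1-s)\,\Delta^\top\nabla^2\phi(\rho+s\Delta)\,\Delta\,ds,$$

$$\phi(p_T)=\int_0^1(1-s)\,p_T^\top\nabla^2\phi(sp_T)\,p_T\,ds .$$

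Since $\|\rho\|^2\le\ell/M\to0$, Lemma 1(a) shows that the integrals differ by $o(\ell^2)$. This proves (25).

Finally, let $Q_T$ be the principal submatrix of $Q$ indexed by $T$. Then $\sum_{j\in T}|w^Ha_j|^2/\alpha_j\le\|Q_T\|\,w^HCw$. By Lemma 5,

$$\mathbb E\|Q_T-I\|\lesssim|T|/\sqrt M=o(1),\tag{26}$$

which gives (24). ∎

*Proof of Theorem 4(a).* By passing to subsequences, we may assume that $\ell\to\infty$ or $\ell=O(1)$. In the first case, (13) gives $\mathbb E\eta_K^2\lesssim\ell^{-2}$ and $1-\pi_k^\star\gtrsim\ell^{-1}$. Theorem 3 applies and gives $\mathcal E_{kk}\to1$.

Suppose that $\ell=O(1)$. Since $\mathcal L$ is scale-invariant, we normalize all filters to $\mathbb Ev_k=1$. Put $\mathcal L_0=K\log(1-\phi(\rho))$ and $\phi_j=\phi(\alpha_je_j)$, with $\phi_{J+1}=0$. By Lemma 1(c) and the assumptions on the powers,

$$\phi_j\asymp\alpha_j^2,\qquad\phi_1\ge\phi_2\ge\cdots,\qquad\phi_K-\phi_{K+1}\gtrsim\ell^2 .\tag{27}$$

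Here $S=o(\ell^2)$ and $\phi(\rho)=o(1)$. Apply Lemma 6 with one set $T$ for all $K$ outputs. Whenever all $v_k\asymp1$, we get

$$\mathcal L(W)=\mathcal L_0+\sum_k\log(1-\phi(p_{k,T}))-\mathbb E\log\det(W^HCW)+o(\ell^2).\tag{28}$$

*Upper bound.* Lemma 5 gives $\mathbb E\|B-\operatorname{diag}(\alpha_1,\ldots,\alpha_K)\|=o(\ell)$. Positive semidefinite matrices satisfy $\|X^{1/2}-Y^{1/2}\|^2\le\|X-Y\|$. By (12), $W^\circ$ therefore has $p_{kk}=\alpha_k+o(\ell)$. Then (24) forces $\|p_{k,T}-\alpha_ke_k\|=o(\ell)$, so

$$\min\mathcal L\le\mathcal L_0+\sum_{k\le K}\log(1-\phi_k)+o(\ell^2).\tag{29}$$

*Lower bound.* Let $W$ be an ML solution. For $j\in T$, set

$$m_{kj}=\frac{p_{kj}/\alpha_j}{\max\big(1,\sum_{i\in T}p_{ki}/\alpha_i\big)},\qquad\Lambda=\sum_k\sum_{j\in T}\alpha_j^2m_{kj}(1-m_{kj}).$$

By (24), $\|p_{k,T}-\sum_jm_{kj}\alpha_je_j\|=o(\ell)$. Both vectors have norm $O(\ell)$, so their values of $\phi$ differ by $o(\ell^2)$. For $U\subseteq T$, define

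$$\mathcal F(U)=\sum_k\log\Big(1-\sum_{j\in U}m_{kj}\phi_j\Big)-\mathbb E\log\det(W^HCW).$$

Lemma 1(d) and (28) give

$$\mathcal L(W)\ge\mathcal L_0+\mathcal F(T)+c\Lambda-o(\ell^2).\tag{30}$$

We bound $\mathcal F(U)$ using a single weighted covariance matrix for all outputs. This reduces the problem to one with two subspaces, which is solved by eigenvalues as in [9]. Let

$$V_U=C-\sum_{j\in U}\frac{\phi_j}{\alpha_j}\,a_ja_j^H .$$

Convexity gives $\phi_j/\alpha_j\le1-\psi$, so $V_U\succeq\psi C$. Also, $1-\sum_{j\in U}m_{kj}\phi_j\ge\mathbb E\,w_k^HV_Uw_k$. Jensen's inequality, Hadamard's inequality, and eigenvalue interlacing yield

$$\mathcal F(U)\ge\mathbb E\log\frac{\det(W^HV_UW)}{\det(W^HCW)}\ge\mathbb E\sum_{k\le K}\log(1-\mu_k),$$

where $\mu_1\ge\mu_2\ge\cdots$ are the eigenvalues of $I-C^{-1/2}V_UC^{-1/2}$. The non-zero ones are those of the matrix $(\sqrt{\phi_i\phi_j}\,Q_{ij})_{i,j\in U}$. Weyl's inequality and (26) then give

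$$\mathcal F(U)\ge\sum_{j\in U_K}\log(1-\phi_j)-o(\ell^2),\tag{31}$$

where $U_K$ consists of the $\min(K,|U|)$ smallest indices in $U$.

*Identification of the sources.* Combining (29)–(31) with $U=T$ gives $\Lambda=o(\ell^2)$. Now let

$$U=\{j\in T:\ m_{kj}>1/2\text{ for some }k\}.$$

Each output contributes at most one index, so $|U|\le K$. For $j\notin U$, we have $m_{kj}\phi_j\lesssim\alpha_j^2m_{kj}(1-m_{kj})$. Thus $\mathcal F(T)\ge\mathcal F(U)-O(\Lambda)$. A second use of (29)–(31) gives

$$\sum_{j\in U}\log(1-\phi_j)\le\sum_{k\le K}\log(1-\phi_k)+o(\ell^2).$$

By (27), $U=\{1,\ldots,K\}$ for large $M$. Order the outputs so that $m_{kk}>1/2$. Then $\Lambda=o(\ell^2)$ implies $m_{kk}\to1$, that is, $p_{kk}=\alpha_k+o(\ell)$. Consequently,

$$\mathbb E\big[v_k\big(\alpha_kQ_{kk}-\sigma_k(w_k)\big)\big]=o(\ell).$$

The integrand is non-negative by (1), and $v_k\asymp1$. Hence $\pi_k^\star-\pi_{kk}=o(\ell)$. Since $\pi_k^\star\asymp\ell$ and $1-\pi_k^\star\asymp1$, we obtain $\mathcal E_{kk}\to1$. ∎

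*Proof of Theorem 4(b).* Since $J_*\le1/\rho_1$, we have $\ell\to0$ and $S\to0$, while $\ell^2=o(S)$. By (20), $\mathbb E\|C-I\|^2\lesssim\ell\to0$. For the filters of Lemma 6, (23) and (25) give

$$\log(1-\phi(p))=\log(1-\phi(\rho))-\mathbb E\,w^HHw+o(S).\tag{32}$$

We first show that a gain of order $S$ is attainable. By Lemma 1(c) and (22), the coefficients of $H$ satisfy

$$\|d\|\ge(\kappa_0\nu-o(1))\,\|\rho\|_4^2\gtrsim S/\sqrt M .$$

Let $H_0=H-(\operatorname{tr}H/M)I$. A direct computation gives $\mathbb E\|H_0\|_F^2=(M^2-1)\|d\|^2\gtrsim MS^2$. By the Cauchy–Schwarz inequality and (23),

$$\mathbb E\frac{\|H_0\|_F^2}{\|H_0\|}\ge\frac{(\mathbb E\|H_0\|_F^2)^2}{M\,\mathbb E\|H_0\|^3}\gtrsim MS .$$

For $M\ge2K$, the matrix $P=\frac KM(I+H_0/\|H_0\|)$ satisfies $0\preceq P\preceq I$ and $\operatorname{tr}P=K$. The sum of the $K$ largest eigenvalues of $H$ is therefore at least $\operatorname{tr}(PH)$. As $\mathbb E\operatorname{tr}H=0$, its mean is at least $cS$.

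Let $Y$ hold the corresponding orthonormal eigenvectors, and take $W=C^{-1/2}Y$. Then $W^HCW=I$. Since $\mathbb E\|C^{-1/2}-I\|^2\to0$, we have $\sum_k\mathbb E\,w_k^HHw_k\ge cS-o(S)$. By (4) and (32), every ML solution, normalized as before, must have an output $k$ with

$$\mathbb E\,w_k^HHw_k\gtrsim S .\tag{33}$$

Suppose that this output has $\mathcal E_{kj}\to1$ along a subsequence, for some $j$ depending on $M$. Then $\pi_{kj}/\pi_j^\star\to1$. We can write $\sigma_j(w_k)=\alpha_jQ_{jj}\cos^2\vartheta$, where $\vartheta$ is the angle between the complex lines through $C^{1/2}w_k$ and $C^{-1/2}g_j$. Lemma 5 shows that $\vartheta\to0$ in probability. Since $\|C-I\|\to0$ in probability, the same holds for the angle between the lines through $w_k$ and $u=g_j/\|g_j\|$. As $w_k$ is bounded, (23) gives

$$|\mathbb E\,w_k^HHw_k|\lesssim\mathbb E|u^HHu|+o(S)\le(M+1)|d_j|+\|d\|+o(S)=o(S).$$

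The second inequality uses the independence of $u$ from $g_i$ for $i\ne j$. This contradicts (33). ∎

## V. Finite Recordings

**Proposition 1.** *Fix $M,J,K,\rho,\nu$, and assume Hypotheses 1 and 2. ML solutions exist, and their share matrices $(\pi_{kj})$ form a compact set $\mathcal S$. Let $N,F\to\infty$ with $\log F=o(N)$. For any global minimizer of (2), the distance from its matrix of bin-averaged shares to $\mathcal S$ tends to zero in probability.*

In particular, if $K=1$ and $\rho_1>\rho_2$, the finite-sample estimator gives the largest share to source $1$ with probability tending to one.

*Proof.* Constants may now depend on the fixed scene.

*Compactness.* The cost (3) is defined for any joint law of $(A,W)$. Take a sequence of laws with bounded cost whose $A$-marginals converge weakly to the Gaussian law. We have $\Psi(q)\ge\tau_-|q|$ and $\log\det(W^HCW)\le\sum_k\log v_k$. The means $\mathbb Ev_k$ are therefore bounded, and the sequence is tight.

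Consider a weakly convergent subsequence. Each $q_j$ is lower semicontinuous along it, and $\Psi$ is continuous and increasing. The function $-\log\det(W^HCW)$ is lower semicontinuous, and its negative part is uniformly integrable. The cost of the limit is thus at most the lower limit of the costs. In particular, $w_k\ne0$ almost surely in the limit, so the mean shares converge.

This proves existence and compactness. It also shows that the shares approach $\mathcal S$ whenever the costs are at most $\min\mathcal O+o(1)$.

*A priori bounds.* Given the steering vectors, $C_f^{-1/2}x_{fn}$ is a mixture of circular Gaussians with covariances between $\tau_-I$ and $\tau_+I$. Bernstein's inequality and $\log F=o(N)$ give

$$\max_f\|C_f^{-1/2}\hat C_fC_f^{-1/2}-I\|=o_P(1).\tag{34}$$

For fixed $w$, the event $|w^Hx_{fn}|^2\ge\tau_-w^HC_fw$ has probability at least $e^{-1}$. These events are defined by quadratic inequalities, so they form a class of finite Vapnik–Chervonenkis dimension. By the uniform deviation inequality for such classes [17], with probability tending to one, each event occurs in at least $N/4$ frames, simultaneously for all $f$ and $w$. The reverse Minkowski inequality then gives

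$$\hat\Psi(w)\gtrsim\frac1F\sum_fw_f^HC_fw_f\quad\text{for all }w.\tag{35}$$

On this event, (2) has a minimizer.

*Uniform convergence.* Fix $T>0$ and consider filters with $w_f^HC_fw_f\le T$ in all bins. Let $q$ be their output powers under the empirical law of $(A_f,w_f)$, and write

$$\frac1F\sum_f|w_f^Hx_{fn}|^2=q_0+\sum_{j\ge1}q_j\tau_{jn}+r_n .$$

Let $\Xi_{fn}$ be $C_f^{-1/2}x_{fn}x_{fn}^HC_f^{-1/2}$ minus its conditional mean given the steering vectors and envelopes. Conditionally, these matrices are independent and centered, with bounded fourth moments. Arrange their real coordinates in an $N\times FM^2$ matrix $\Xi$, with one row per frame. Then $\mathbb E\|\Xi\Xi^\top\|_F^2\lesssim NF^2+N^2F$.

We have $r=\Xi\Omega/F$, where $\Omega$ lists the matrices $C_f^{1/2}w_fw_f^HC_f^{1/2}$ and $\|\Omega\|^2\le FT^2$. Uniformly over the filters,

$$\frac1N\sum_nr_n^2\le\frac{T^2}{NF}\|\Xi\Xi^\top\|_F=o_P(1).$$

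We combine this with $|x^\gamma-y^\gamma|\le|x-y|^\gamma$, the uniform law of large numbers on $\{|q|\le T\}$, and (34). It follows that (2) differs by $o_P(1)$ from (3) evaluated at the empirical law, uniformly over these filters.

*The minimizer.* An ML solution has bounded $v_k$ by Lemma 2. Draw each $W_f$ independently from its conditional law given $A_f$. The law of large numbers and the previous step give $\min\hat{\mathcal O}\le\min\mathcal O+o_P(1)$.

A minimizer of (2) has $\hat\Psi(w_k)=1$. By (35), the bin averages of $v_{kf}=w_{kf}^HC_fw_{kf}$ are bounded. Rescale each $w_{kf}$ so that $v_{kf}$ becomes $\min(v_{kf},T)$. This preserves the shares and does not increase $\hat\Psi$. It raises the determinant term by

$$\frac1F\sum_{k,f}\max\big(0,\log(v_{kf}/T)\big)=O(1/T).$$

Let $T\to\infty$ slowly enough. The empirical law of the truncated minimizer then has cost at most $\min\mathcal O+o_P(1)$. The compactness argument, applied along almost surely convergent subsequences, completes the proof. ∎

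## VI. Conclusion

We analyzed the source selection conjecture of [5], [9] for broadband diffuse mixtures with any number of sources. With one output, the likelihood always ranks the strongest source first. The reason is a Gaussian rearrangement inequality, which needs no approximate Gaussianity of the background. With several outputs, the strongest sources are extracted at nearly oracle quality under the conditions of Theorem 3 or Theorem 4(a). In particular, the positive input SINR that the seven-microphone experiments of [9] required is not inherent in the cost function. For large arrays, the limit is set by the fourth powers of the source strengths, at about $M^3$ comparable sources.

Our results have several limits. The model has no direct path, independent bins, and one envelope distribution for all sources. Theorem 1 ranks the sources without bounding the output SINR. The results on FIVE concern its broadband form, and we give no finite-sample version of them. Theorem 4 takes $N,F\to\infty$ before $M\to\infty$, and leaves the window $J_*\asymp M^3$ open. Finally, Theorems 3 and 4 describe global optima. Whether the pairwise updates of [9] reach them remains open.
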